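# The Price of Unboundedness in Inverse Parametric Linear/Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— A convex lifting of an unbounded partition, when it exists, can be computed inside a large hyperbox. This paper asks whether truncation also preserves the size of the solution when the partition must first be subdivided. It does not. For fixed $d\ge2$, if every truncation of a polyhedral partition in $\mathbb R^d$ has a convexly liftable subdivision with at most $K$ cells, then the whole partition has one with $O(K^{d-1})$ cells, and this order is attained. An explicit continuous piecewise affine function is recovered on every hyperbox with one auxiliary variable and $O(d)$ constraints. On $\mathbb R^d$ it requires exponentially many constraints, for any fixed number of auxiliary variables and any linear or jointly convex quadratic cost. For linear costs and partitions with integer data, the overhead becomes polynomial in the dimensions and the bit length of these data once auxiliary variables are unrestricted.**

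## I. INTRODUCTION

Inverse parametric programming seeks an optimization problem whose optimizer is a prescribed function. Existence for continuous functions was established in [1], and constructions for continuous piecewise affine (PWA) functions followed in [4], [13]. The method of [13] needs only one auxiliary variable. It relies on a convex lifting of the underlying partition, which can always be obtained after a subdivision [14].

Nguyen, Olaru and Rodriguez-Ayerbe [11] extended this method to unbounded polyhedra. They intersect a cell complex with a hyperbox containing its vertices, lift the truncated complex, and prolong the lifting. For a liftable complex, unboundedness therefore costs nothing. For other partitions, they observe that the subdivision argument of [14] still applies, without discussing its size.

This suggests a question. *If a function has a small inverse problem on every hyperbox, does it have a small one on its whole domain?* Redundant constraints in inverse problems are studied in [12], and small difference-of-convex decompositions in [2]. These works keep the domain fixed, and the comparison with its truncations appears not to have been made.

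The present paper gives three answers.

- For convex liftings in fixed dimension $d\ge2$, the worst-case passage is from $K$ cells to $\Theta(K^{d-1})$ cells (Theorems 3.1 and 4.1).
- With a fixed number of auxiliary variables, the number of constraints can grow exponentially in $d$, even if a jointly convex quadratic cost is allowed (Theorem 4.1).
- For linear costs and integer partition data, further auxiliary variables reduce the loss to a factor $4(d+1)^2$ and an additive polynomial (Theorem 5.1).

The hierarchy used for the first answer is akin to the recursively regular subdivisions of [7]. The third answer builds on the decomposition of Frank and Tardos [3]. It also uses the standard simulation of Boolean gates by PWA operations, and medians of shifted copies as in [9]. Its closest predecessor is [15], which concerns the virtual extended formulations of [5]. There, two small linear programs are shown to suffice for polytopes that have short vertices and admit polynomial-time optimization. Theorem 5.1 assumes no algorithm for the function: it uses a given program, with arbitrary real coefficients, as a black box.

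## II. PROBLEM FORMULATION

### A. Generalities and basic notions

We write $s_+=\max\{s,0\}$ and
$$B(\epsilon)=\{x\in\mathbb R^d:\|x\|_\infty\le\epsilon\},\qquad \Gamma_j(m)=\sum_{i=0}^{j}\binom mi\le(m+1)^j .$$

A *polyhedral partition* of a polyhedron $\mathcal X\subseteq\mathbb R^d$ is a finite family of full-dimensional polyhedra, called *regions*, with disjoint interiors and union $\mathcal X$. It need not be facet-to-facet. Throughout, $f:\mathcal X\to\mathbb R^{d_u}$ is continuous and affine on each region. In particular, $f$ is Lipschitz.

A *max-affine function* is the maximum of finitely many distinct affine functions on $\mathbb R^d$, called its *pieces*. The set on which a piece attains the maximum is a *cell* if it is full-dimensional. In the interior of a cell, its piece strictly exceeds the others. A sum of convex functions is affine on a convex set only if every summand is. Hence the cells of a sum are the full-dimensional intersections of cells of the summands.

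*Lemma 1* ([10]): A sum of max-affine functions on $\mathbb R^j$ with $k_1,\dots,k_s$ pieces has at most
$$\sum_{I\subseteq\{1,\dots,s\},\ |I|\le j}\ \prod_{i\in I}(k_i-1)\ \le\ \Gamma_j\Big(\sum_i(k_i-1)\Big)$$
cells.

*Definition 1:* In the *partition setting*, a convex subset of $\mathcal X$ is *admissible* if it lies in one region. In the *function setting*, it is admissible if $f$ is affine on it.

*Definition 2:* Let $S\subseteq\mathcal X$ be a full-dimensional polyhedron. A max-affine function is *compatible on $S$* if every full-dimensional intersection of one of its cells with $S$ is admissible. The least number of pieces of such a function is denoted by $\kappa(S)$.

In the partition setting, $\kappa(S)$ is the least number of cells in a convexly liftable subdivision of the partition restricted to $S$, in the sense of [11]. It is finite, because the sum of the distances to all facet hyperplanes of the regions is compatible. Statements about $\kappa$ hold in both settings unless one is specified.

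### B. Problem formulation

Consider the problem
$$\min_{z,u}\ J(x,z,u)\quad\text{s.t.}\quad H_xx+H_zz+H_uu\le b,\tag{1}$$
with $M$ constraints and $k$ *auxiliary variables* $z\in\mathbb R^k$. It is *linear* if $J=c_z^Tz+c_u^Tu$. It is *quadratic* if $J$ is a polynomial of degree at most two that is jointly convex in $(x,z,u)$. Every quadratic cost that is strictly convex in $(z,u)$ takes this form after a function of $x$ is added.

*Definition 3:* Problem (1) *recovers $f$ on $S$* if, for every $x\in S$, it has an optimal solution and all its optimal solutions satisfy $u=f(x)$.

**Problem statement:** Let
$$\kappa=\kappa(\mathcal X),\qquad \kappa_{\rm box}=\sup_\epsilon\ \kappa(\mathcal X\cap B(\epsilon)),$$
where the supremum runs over full-dimensional truncations. Determine how large $\kappa$ can be in terms of $\kappa_{\rm box}$. Compare likewise the numbers of constraints needed to recover $f$ on $\mathcal X$ and on its truncations.

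The following observation, a variant of the constructions in [4], [13], connects the two questions.

*Proposition 1:* In the function setting:

1. If a linear problem (1) recovers $f$ on $S$, its optimal value agrees on $S$ with a compatible function having at most $\Gamma_{k+d_u}(M)$ pieces.
2. Some linear problem with one auxiliary variable and at most $(d_u+1)\kappa(S)$ constraints recovers $f$ on $S$.

*Proof:* 1) By duality, the value is a maximum of affine functions indexed by the vertices of the dual polyhedron. A vertex is determined by its support, which has at most $k+d_u$ elements. On a convex subset of $S$ where the value is affine, convex combinations of optimal solutions are optimal. Hence $f$ is affine there.

2) Let $\ell$ be compatible with $\kappa(S)$ pieces. Let $v_0,\dots,v_{d_u}$ be the vertices of a simplex in $\mathbb R^{d_u}$ with $0$ in its interior. Across each common facet of two cells, $\ell$ bends strictly convexly. Hence every $\ell+\gamma v_j^Tf$ is convex on $S$ for small $\gamma>0$.

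Require $z+\gamma v_j^Tu$ to dominate each affine piece of this function, for every $j$. On $S$ these constraints amount to
$$z\ge\ell(x)+\gamma\max_j v_j^T(f(x)-u).$$
Minimizing $z$ forces $u=f(x)$. ∎

## III. CONSTRUCTIVE SOLUTION

Liftings on growing hyperboxes may degenerate at several different rates. The first step retains a limit for each rate.

*Proposition 2:* Let $K=\kappa_{\rm box}$. There are max-affine functions $\psi_I$ with $k_I$ pieces such that $\sum_I(k_I-1)\le K-1$ and $\Psi=\sum_I\psi_I$ is compatible on $\mathcal X$.

*Proof:* For each large integer $\nu$, take a function $\ell^\nu=\max_{i\le K'}a_i^\nu$ that is compatible on $\mathcal X\cap B(\nu)$. Passing to a subsequence, assume that $K'\le K$ does not depend on $\nu$.

Fix a norm on affine functions. For $I\subseteq\{1,\dots,K'\}$ with $|I|\ge2$, let $\delta_I^\nu>0$ be the diameter of $\{a_i^\nu:i\in I\}$. Along a further subsequence, all the limits
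$$a_{I,i}=\lim_\nu\frac{a_i^\nu-a^\nu_{\min I}}{\delta_I^\nu},\qquad i\in I,$$
exist. For each $I$ they have diameter one, so equality of limits splits $I$ into $k_I\ge2$ classes.

Starting from $\{1,\dots,K'\}$, split recursively until only singletons remain. For each internal node $I$ of the resulting tree, put $\psi_I=\max_{i\in I}a_{I,i}$. Counting leaves gives $\sum_I(k_I-1)=K'-1$. If $K'=1$, then $\Psi=0$.

Let $C$ be a full-dimensional intersection of a cell of $\Psi$ with $\mathcal X$. At each internal node, one class is strictly maximal throughout $\operatorname{int}C$. Following these classes from the root leads to a leaf $i$. Any $j\ne i$ leaves this path at some node $I$, and then
$$\frac{a_i^\nu(x)-a_j^\nu(x)}{\delta_I^\nu}\longrightarrow a_{I,i}(x)-a_{I,j}(x)>0\qquad(x\in\operatorname{int}C).$$
Consequently, for large $\nu$, any given finite subset of $\operatorname{int}C$ lies in the interior of the $i$th cell of $\ell^\nu$ and in the interior of $B(\nu)$. It therefore lies in an admissible set.

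If $C$ were not admissible, finitely many interior points would show it. In the partition setting, take one point outside each region. In the function setting, take three collinear points on which $f$ is not affine. Hence $C$ is admissible. ∎

Lemma 1 already gives $\kappa=O(K^d)$. To lower the exponent, we use $\Psi$ only outside a hyperbox and a small lifting inside it. The two overlap only in a thin shell, which behaves as a set of dimension $d-1$.

**Theorem 3.1:** For every polyhedral partition of a polyhedron in $\mathbb R^d$, with $K=\kappa_{\rm box}$,
$$\kappa\le\min\big\{2^{K-1},\ K+4d\,\Gamma_{d-1}(2K-2)\big\}.$$

*Proof:* The function $\Psi$ has at most $\prod_Ik_I\le2^{K-1}$ cells. This gives the first bound.

For the second, put $g(x)=\|x\|_\infty$. Choose $r_0$ so that $\mathcal X$ and every cell of $\Psi+g$ have an interior point with $g<r_0$. Let $\ell_0$ have at most $K$ pieces and be compatible on $\mathcal X\cap B(r_0+1)$. Put $\Theta=\Psi+g+\ell_0$.

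The image under $g$ of each cell of $\Theta$ is an interval. Choose $r$ and $\eta>0$ so that $[r-2\eta,r+2\eta]\subset(r_0,r_0+1)$ contains no endpoint of these intervals. Call a cell of $\Theta$ *crossing* if it meets $\{|g-r|\le2\eta\}$. Every crossing cell then has an interior point on a facet of $B(r)$.

Two crossing cells with interior points on the same facet share their piece of $g$. They must therefore differ in the strictly maximal piece of $\ell_0$ or of some $\psi_I$. So they give different cells of the restriction of $\Psi+\ell_0$ to the hyperplane of that facet. By Lemma 1, the number $m$ of crossing cells satisfies
$$m\le2d\,\Gamma_{d-1}(2K-2).$$

Now define the max-affine function
$$\ell=\max\{0,\ \Psi+T(g-r+\eta)\}+\max\{\ell_0,\ T(g-r-\eta)\}.\tag{2}$$
Since $|\Psi|$ and $|\ell_0|$ grow at most linearly, $T$ can be chosen so large that:

- the first maximum is attained only by $0$ where $g\le r-2\eta$, and only by its second entry where $g\ge r$;
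- the second maximum is attained only by $\ell_0$ where $g\le r$, and only by its second entry where $g\ge r+2\eta$.

On a cell $C$ of $\ell$, each maximum is affine and coincides with one of its entries. There are three cases.

*a) The first maximum is zero on $C$.* Then $C\subseteq B(r)$ and $\ell=\ell_0$ on $C$. There are at most $K$ such cells, each contained in a cell of $\ell_0$.

*b) The first maximum equals its second entry, and the second equals $\ell_0$.* Then $\Theta$ is affine on $C$, and $|g-r|\le2\eta$ there. So $C$ lies in a crossing cell, which determines the piece of $\ell$ on $C$. There are at most $m$ such cells.

*c) Both maxima equal their second entries.* Then $g>r$ on $C$, and the piece of $\ell$ is determined by the cell of $\Psi+g$ containing $C$. That cell also has interior points with $g<r_0$. It thus has an interior point with $g=r$ and contains a crossing cell. There are again at most $m$ possibilities.

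Compatibility on $\mathcal X$ follows from that of $\ell_0$ in case a), and from that of $\Psi$ in cases b) and c). Hence $\kappa\le K+2m$. ∎

Proposition 1 translates this bound into constraints.

*Corollary 1:* Fix $d\ge2$, $k$ and $d_u$. Suppose that on every truncation, $f$ is recovered by a linear problem with $k$ auxiliary variables and at most $M$ constraints. Then $f$ is recovered on $\mathcal X$ by a linear problem with one auxiliary variable and $O(M^{(k+d_u)(d-1)})$ constraints.

## IV. LOWER BOUNDS

Let $d\ge2$, $n\ge1$ and $x=(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$. Choose $h_1,\dots,h_n\in\mathbb R^{d-1}$ such that any $\min\{n,d-1\}$ of them are linearly independent. By Schläfli's formula, the hyperplanes $h_i^\perp$ divide $\mathbb R^{d-1}$ into
$$R=2\,\Gamma_{d-2}(n-1)$$
chambers. With $\sigma_i=h_i^T\xi$ and $\tau_i=t-3i$, define on $\mathcal X=\mathbb R^d$
$$f(\xi,t)=\sum_{i=1}^n\min\big\{|\sigma_i|,\ (1-|\tau_i|)_+\big\}.\tag{3}$$

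The *slabs* $|\tau_i|\le1$ are disjoint, and $f$ vanishes on the $n+1$ closed *gaps* between and beyond them. The $i$th slab is divided into six regions by the cells of
$$\chi_i=|\sigma_i|+(|\sigma_i|+|\tau_i|-1)_+ ,$$
and $f$ is affine on each. Together with the gaps, this gives a partition with $7n+1$ regions.

On a hyperbox, the creases needed in one slab can be made to end before the next slab begins. On the whole space, all slices $t=\text{const}$ of a convex function have the same behaviour at infinity, so each slice inherits the creases of every slab.

**Theorem 4.1:** The function (3) and its partition have the following properties.

1. $\kappa_{\rm box}\le11n+1$. On every hyperbox, $f$ is recovered by a linear problem with one auxiliary variable and at most $22n+2$ constraints.
2. $\kappa\ge(n+1)R$.
3. Every linear problem recovering $f$ on $\mathbb R^d$ satisfies $\Gamma_k(M)\ge(n+1)R$.
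4. Every quadratic problem recovering $f$ on $\mathbb R^d$ with $k\le d-3$ satisfies $2^{k+1}\Gamma_k(M)\ge R$.

*Proof:* 1) Given a hyperbox, choose $\gamma>0$ so that $\gamma\chi_i<1/2$ on it for all $i$. Set
$$\ell=\sum_{i=1}^n\Big(\max\{\gamma\chi_i,\ |\tau_i|-1\}+(|\tau_i|-1)_+\Big).$$
Every cell lies in a slab or in a gap. In the $i$th slab, the $i$th summand is $\gamma\chi_i$. Hence $\ell$ is compatible.

It remains to count the pieces needed on the hyperbox. There, the $j$th summand equals $2(|\tau_j|-1)$ whenever $|\tau_j|\ge3/2$, so each slab contributes at most six pieces. At a point outside the slabs, at most one index satisfies $\gamma\chi_i\ge|\tau_i|-1$. If one does, the piece is determined by $i$ and the signs of $\sigma_i$ and $\tau_i$. Otherwise it is determined by the gap. The total is at most $6n+4n+(n+1)$. Proposition 1 gives the linear problem.

2) It suffices to treat the function setting. Let $\ell=\max_j(\alpha_j^T\xi+\beta_jt+\gamma_j)$ be compatible on $\mathbb R^d$. We show that

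> $(*)$ $\ell$ has at least $(n+1)R$ cells on which $f$ vanishes identically.

Put $\ell^\infty(\xi)=\max_j\alpha_j^T\xi$. Let $r$ be interior to a cell of $\ell^\infty$ with gradient $\alpha$. For fixed $t_0$ and large $s$, only pieces with $\alpha_j=\alpha$ are active on $(sr,t_0)+B(1)$. On this set, $\ell$ is the sum of $\alpha^T\xi$ and a PWA function of $t$.

Suppose that $h_i^Tr=0$, and take $t_0=3i$. One cell of $\ell$ then contains all points $(sr+\zeta,3i)$ with $\|\zeta\|_\infty\le1$. This contradicts compatibility, because
$$f(sr+\zeta,3i)=\min\{|h_i^T\zeta|,1\}\tag{4}$$
is not affine in $\zeta$. Thus the interior of each cell of $\ell^\infty$ lies in one chamber, and $\ell^\infty$ has at least $R$ cells.

Now take $t_0$ inside a gap. The gradients $\alpha$ yield at least $R$ cells of $\ell$ that meet the interior of this gap. On each of them $f$ is affine and vanishes on an open set, so it vanishes identically. Such a cell cannot enter the interior of a slab, where $f>0$ on a dense set. Different gaps therefore give different cells, which proves $(*)$.

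3) By Proposition 1, the optimal value is compatible. On the cells in $(*)$, it equals the optimal value of the problem with $u$ fixed at zero. That problem has $k$ variables, so its value is a maximum of at most $\Gamma_k(M)$ affine functions. Each cell in $(*)$ uses a different one.

4) Put $w=(z,u)$. Up to a function of $x$, the cost is $\frac12\|Lw+L'x\|_2^2+c^Tw$. For given $x$, all optimal solutions share the values of $Lw$ and $c^Tw$, and every feasible point with these values is optimal. By the Karush–Kuhn–Tucker (KKT) conditions, the optimal pairs $(x,w)$ form a finite union of polyhedra. These shared values are therefore continuous PWA, hence Lipschitz, functions of $x$.

Hoffman's bound [6] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, the constant depending only on the constraint matrix. It gives a constant $\Lambda$ such that

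> $(**)$ if $w$ is optimal at $x$, then at any $x'$ some optimal $w'$ satisfies $\|w'-w\|\le\Lambda\|x'-x\|$.

Recall that $f=0$ on $t=0$. For a set $A$ of at most $k$ constraints, let $Q_A$ be the polyhedron of pairs $(\xi,z)$ such that, with $t=u=0$:

- all constraints hold, and those in $A$ are active;
- $-\nabla_zJ$ is a nonnegative combination of the rows of $H_z$ indexed by $A$.

All these points are optimal. By the KKT conditions and Carathéodory's theorem, the $\xi$-projections of the $Q_A$ cover $\mathbb R^{d-1}$. So do the projections $C_A$ of the recession cones $\operatorname{rec}Q_A$ of the nonempty $Q_A$, and hence so do the full-dimensional $C_A$. It suffices to prove that the interior of each meets at most $2^{k+1}$ chambers.

Fix a full-dimensional $C_A$. The space $\mathcal E=\operatorname{span}(\operatorname{rec}Q_A)$ projects onto $\mathbb R^{d-1}$. Let $\mathcal E_0\subseteq\mathcal E$ consist of the translations of $(\xi,z)$ that leave $\nabla_wJ$ unchanged. This imposes $k+1$ linear conditions, so the $\xi$-projection $Z$ of $\mathcal E_0$ has codimension at most $k+1$.

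Suppose that $r\in\operatorname{int}C_A$ and $h_i^Tr=0$. Lift $r$ to a point $(r,\omega_0)$ in the relative interior of $\operatorname{rec}Q_A$. The linear part of each constraint slack is nonnegative on this cone. It is therefore either positive at $(r,\omega_0)$ or zero on all of $\mathcal E$.

Take $(\xi_0,z_0)\in Q_A$ and let $s\to\infty$. By $(**)$, there is an optimal solution at $(sr,3i)$ within bounded distance of $(z_0+s\omega_0,0)$. At this solution, the slacks of the first kind tend to infinity.

Translate $(\xi,z)$ by a fixed $(\zeta,\omega)\in\mathcal E_0$. For large $s$, the slacks of the first kind stay positive. The other slacks, the gradient $\nabla_wJ$ and $u$ do not change. The KKT conditions thus persist, and $f(sr+\zeta,3i)=f(sr,3i)$. By (4), $h_i^T\zeta=0$.

Hence $h_i\in Z^\perp$ whenever $h_i^\perp$ meets $\operatorname{int}C_A$. Since $\dim Z^\perp\le k+1\le d-2$, at most $k+1$ indices have this property. So $\operatorname{int}C_A$ meets at most $2^{k+1}$ chambers. ∎

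*Corollary 2:*

1. For fixed $d\ge2$, the largest $\kappa$ subject to $\kappa_{\rm box}\le K$ is $\Theta(K^{d-1})$. Over all dimensions, it is $2^{\Theta(K)}$.
2. For $n=d-1$, the function (3) is recovered on every hyperbox with one auxiliary variable and fewer than $22d$ constraints. On $\mathbb R^d$, every linear or quadratic problem that recovers it with $k\ge1$ auxiliary variables satisfies $M+1\ge2^{(d-2)/k-1}$.

*Proof:* Combine Theorems 3.1 and 4.1. For fixed $d$ we have $R=\Theta(n^{d-2})$, and for $n=d-1$ we have $R=2^{d-1}$. The last inequality is trivial when $k\ge d-2$. ∎

## V. SOLUTION WITH FURTHER AUXILIARY VARIABLES

By Corollary 2, a general conversion with polynomial overhead needs $\Omega(d/\log d)$ auxiliary variables. This section gives such a conversion under the following assumption, where $D=d+1$ and $W\ge2$ is an integer.

*Assumption 1:* Every region is described by inequalities $a^T(x,1)\ge0$ with $a\in\mathcal A=\{a\in\mathbb Z^D:\|a\|_\infty\le W\}$.

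The function in Corollary 2 satisfies this with $W=3d$ when the $h_i$ are the coordinate vectors.

Say that $v\in\mathbb R^D$ *conforms* to $y$ if $a^Ty\ge0$ implies $a^Tv\ge0$ for every $a\in\mathcal A$. Put
$$\eta=\frac1{2DW},\qquad Q=2^{D(D+1)/4}(2/\eta)^D,\qquad U=(3DWQ)^D,$$
and let $E$ be the least power of two with $E\ge6Q/\eta$.

By [8, Prop. 1.39], a polynomial-time algorithm finds, for any $\alpha\in\mathbb Q^D$, a vector $p\in\mathbb Z^D$ and an integer $q$ with
$$1\le q\le Q,\qquad\|q\alpha-p\|_\infty\le\eta/2.\tag{5}$$
Algorithm 1 is the procedure of [3] with a shifted rounding step.

---

**Algorithm 1** Conforming decomposition

*Input:* $y\in\mathbb R^D$ and a shift $\theta\in(0,1)$.

Set $r^0=y$ and $v^0=0$. For $l=1,\dots,D$, as long as $r=r^{l-1}\ne0$:

1. Set $e_l=\|r\|_\infty$ and $m_j=\lfloor Er_j/e_l+\theta\rfloor$ for all $j$.
2. Take the first $i$ with $|m_i|=E$. Compute $p^l,q_l$ satisfying (5) for $\alpha=m/E$.
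3. Set $\lambda_l=|r_i|/q_l$, $\ r^l=r-\lambda_lp^l$ and $v^l=2DWq_lv^{l-1}+p^l$.

*Output:* $\mu_l=\lambda_l-2DWq_{l+1}\lambda_{l+1}$ and $y^l=\mu_lv^l$ for $l\le D$. Quantities from steps not executed are zero.

---

*Proposition 3:* The output satisfies $y=\sum_ly^l$ and $0\le\mu_l\le e_l$. Each $v^l$ is an integer vector that conforms to $y$, with $\|v^l\|_\infty\le U$.

*Proof:* We have $\|m\|_\infty=E$ and $\|m/E-r/e_l\|_\infty<1/E$. Hence $r_i$ has the sign of $m_i$, and $\|r/|r_i|-m/E\|_\infty\le3/E$. By (5), $\|p^l\|_\infty=q_l$, $\ p_i^l=q_l\operatorname{sign}r_i$, and $p^l_j=0$ wherever $r_j=0$. The support of the residual thus shrinks at every step, and
$$\|r^l\|_\infty\le\lambda_l(3Q/E+\eta/2)\le\eta\lambda_l.\tag{6}$$
It follows that $y=\sum_l\lambda_lp^l=\sum_l\mu_lv^l$. Since $q_{l+1}\lambda_{l+1}\le\|r^l\|_\infty$, (6) gives $0\le\mu_l\le\lambda_l\le e_l$. The bound $\|v^l\|_\infty\le(3DWQ)^l$ follows by induction.

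Let $a\in\mathcal A$. If all $a^Tp^l$ vanish, so do all $a^Tv^l$. Otherwise let $j$ be the first index with $a^Tp^j\ne0$. By (6), $a^Ty=\lambda_ja^Tp^j+a^Tr^j$ has the sign of $a^Tp^j$. Moreover, $a^Tv^l=0$ for $l<j$, and $a^Tv^j=a^Tp^j$. Later executed steps preserve this sign, because $|a^Tp^l|\le DWq_l$. ∎

Algorithm 1 is discontinuous, so a linear program can imitate it only away from its rounding thresholds. Several shifts will make up for this.

Call a *scheme* a finite sequence of linear programs, each with right-hand sides linear in $y$ and in the earlier optimal values, and each solvable for all values of these quantities. Its outputs are linear in $y$ and the optimal values. Its size is the total number of constraints. Maxima, minima and absolute values are schemes of size two.

*Proposition 4:* There are $2D-1$ shifts and corresponding schemes, of size polynomial in $D$ and $\log W$, such that at every $y\in\mathbb R^D$ at least $D$ of the schemes return the output of Algorithm 1 for their shift.

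*Proof:* Store a bit $\beta$ at scale $e>0$ as the number $e\beta$. The following operations are schemes.

- Conjunction is a minimum, and negation is subtraction from $e$. Any polynomial-time computation on stored bits thus has polynomial size.
- For $0\le e'\le e$, the number $\min\{e\beta,e'\}$ stores $\beta$ at scale $e'$.
- For $|s|\le e$, we have $\beta s=\max\{-e\beta,\min\{e\beta,s\}\}$. This permits selecting a coordinate and multiplying by a stored integer.
- For $0\le s\le e$ and $q=1+\sum_j2^j\beta_j$,
$$s/q=\max\Big\{\lambda:\ \lambda+\sum_j2^j(\lambda-e+e\beta_j)_+\le s\Big\}.$$
With one extra variable per positive part, this is a linear program that is solvable for all inputs.

For step 1, fix $\delta\in(0,1)$ and start from $s=Er_j+(E+\theta)e_l$. For $i=\log_2(2E),\dots,0$, compute $o_i=\min\{e_l,(s-2^ie_l)_+/\delta\}$ and replace $s$ by $s-2^io_i$. The $o_i$ store the bits of $m_j+E$, provided that
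$$\operatorname{dist}(Er_j/e_l+\theta,\ \mathbb Z)\ge\delta.\tag{7}$$

Carry out iteration $l$, and the product $\mu_lv^l$, at scale $e_l$. These scales decrease by (6), and at scale zero all the operations return zero. This gives a scheme of polynomial size that is correct whenever (7) holds throughout the exact run of Algorithm 1.

Choose shifts $\theta_1,\dots,\theta_{2D-1}$ that are algebraically independent over $\mathbb Q$. In an exact run, every residual is the image of $y$ under one of finitely many rational matrices, determined by the choices of $i$ and $p^l$. Also, $e_l$ is a coordinate of the residual up to sign. A violation of (7) for $\theta_c$ therefore gives
$$|\varphi(y)+\theta_c|<\delta,$$
where $\varphi$ belongs to a fixed finite set of ratios of rational linear forms, and its denominator is nonzero at $y$.

Suppose that, for arbitrarily small $\delta$, some $y$ gives violations for $D$ shifts. By finiteness, after relabelling there are fixed $\varphi_1,\dots,\varphi_D$ and a sequence of points along which $\varphi_c\to-\theta_c$ for $c\le D$.

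The $\varphi_c$ belong to $\mathbb Q(y_1/y_D,\dots,y_{D-1}/y_D)$, a field of transcendence degree $D-1$. They thus satisfy a nonzero polynomial relation over $\mathbb Q$. In the limit, so do $-\theta_1,\dots,-\theta_D$, a contradiction. Hence, for small $\delta$, at most $D-1$ schemes fail at any point. ∎

**Theorem 5.1:** Let Assumption 1 hold, let $x^\circ\in\mathcal X$, and put
$$N=W(1+\|x^\circ\|_1),\qquad \epsilon^*=\|x^\circ\|_\infty+(N+1)U.$$
If a linear problem with $M$ constraints recovers $f$ on $\mathcal X\cap B(\epsilon^*)$, then a linear problem with at most
$$4(d+1)^2M+P(d,d_u,\log W)$$
constraints recovers $f$ on $\mathcal X$. Here $P$ is a universal polynomial. The coefficients of $f$ and of both problems may be arbitrary real numbers.

*Proof:* *Extrapolation.* Let $\mathcal K$ be the cone of vectors $\tau(x',1)$ with $\tau\ge0$ and $x'\in\mathcal X\cap B(\epsilon^*)$. On it, define $\hat f(\tau(x',1))=\tau f(x')$.

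Fix $x\in\mathcal X$ and a region containing it, on which $f(x')=F(x',1)$ for a linear map $F$. Apply Algorithm 1 to $y=(x,1)$. By conformity, the last coordinate of $v^l$ is a nonnegative integer. Put
$$\pi^l=\begin{cases}0,&v_D^l\ge1,\\ \mu_l(x^\circ,1)+Ny^l,&v_D^l=0.\end{cases}$$
A scheme computes $\pi^l$ from $(\mu_l,y^l)$. Indeed, with $\mu'=(\mu_l-y^l_D)_+$, it equals $\mu'(x^\circ,1)$ plus $N$ times the coordinatewise clipping of $y^l$ to $[-U\mu',U\mu']$.

We claim that all arguments below lie in $\mathcal K$, and that
$$f(x)=\sum_{l=1}^D\big(\hat f(\pi^l+y^l)-\hat f(\pi^l)\big).\tag{8}$$
It suffices to show that the $l$th term equals $Fy^l$.

If $v^l_D\ge1$, then $v^l/v^l_D=(x',1)$ with $\|x'\|_\infty\le U$. By conformity $x'$ lies in the chosen region, which gives the claim.

If $v^l=(r,0)$, then $r$ is a recession direction of that region, and hence of $\mathcal X$. For $a\in\mathcal A$, the number $a^T(r,0)$ is an integer and $|a^T(x^\circ,1)|\le N$. So the sign of $a^T(x^\circ+sr,1)$ is constant for $s>N$, and $f(x^\circ+sr)$ is affine for $s\ge N$. Since $f$ is Lipschitz, its slope equals that of $f(x+sr)$, namely $Fv^l$. The points $x^\circ+Nr$ and $x^\circ+(N+1)r$ lie in $B(\epsilon^*)$, and (8) follows.

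*Evaluation of $\hat f$.* Write the given problem as $\min\{c^Tw:Gw\le G'(x,1)\}$, with $G'$ linear. For $\hat y\in\mathbb R^D$, consider
$$\min_{w,\sigma}\ c^Tw+T\sigma\quad\text{s.t.}\quad Gw\le G'\hat y+\sigma\mathbf 1,\quad\sigma\ge0,\tag{9}$$
where $T$ exceeds the coordinate sum of every vertex of the given dual polyhedron. By duality, (9) is solvable for every $\hat y$. If it is feasible with $\sigma=0$, then all its optimal solutions have $\sigma=0$.

For nonzero $\hat y\in\mathcal K$, scaling shows that every optimal solution has $u=\hat f(\hat y)$. For $\hat y=0$, an optimal $w$ is a recession direction of the optimal sets of the given problem, so again $u=0=\hat f(0)$.

*Assembly.* For each of the $2D-1$ schemes, evaluate (8) with $2D$ copies of (9). At least $D$ of the resulting sums equal $f(x)$, whichever optimal solutions are used. Their coordinatewise median is therefore $f(x)$. Compute it by sorting, using $O(d_uD^2)$ programs of the form $\min\{o:o\ge\pm s\}$, and set the final $u$ equal to it. The number of constraints is as stated.

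Collect all these constraints, replacing each optimal value in a right-hand side by the corresponding objective function. Write all objectives as minimizations and minimize them lexicographically, in order of appearance.

A lexicographic optimum exists. The schemes have finite values, which fix the parameters of the copies of (9), and the remaining objectives are nonnegative. At such an optimum each program is solved optimally given its predecessors, since later programs can always be completed. Hence $u=f(x)$.

Finally, a feasible point is optimal, lexicographically or for a single cost, exactly when no generator of its tangent cone is improving. Only finitely many tangent cones occur as $x$ varies. For small $\gamma>0$, the weighted sum of the objectives with weights $1,\gamma,\gamma^2,\dots$ has the lexicographic sign on each of their finitely many generators. This single linear cost has the same optimal solutions for every $x$. ∎

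## VI. NUMERICAL EXAMPLES

The figures below are evaluations of the bounds proved above.

### Example 1

Let $d=3$, $n=100$ and $h_i=(1,i)$, so that $R=200$. On any hyperbox, however large, the partition of (3) has a convexly liftable subdivision with at most $1101$ cells. On $\mathbb R^3$, every such subdivision has at least $20200$ cells.

### Example 2

Let $d=41$, $n=40$, and let the $h_i$ be the coordinate vectors. With a linear cost and one auxiliary variable, $882$ constraints suffice on every hyperbox. On $\mathbb R^{41}$, at least $41\cdot2^{40}-1>4.5\cdot10^{13}$ are necessary.

The effect of further variables can be seen directly. A sum of $q$ of the terms in (3) has the compatible function $\sum_i(\chi_i+(|\tau_i|-1)_+)$, taken over the same indices. It has at most $(7q+1)2^q\le8q2^q$ cells.

Split the terms evenly into $m\le n$ groups, apply Proposition 1 to each, and add the costs and the outputs. This recovers $f$ on the whole space with $2m-1$ auxiliary variables and at most $16n\,2^{\lceil n/m\rceil}$ constraints. Here, $79$ auxiliary variables bring the count down to $1280$. For general $n=d-1$, the same construction shows that the exponent of order $d/k$ in Corollary 2 is correct for this family.

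## VII. CONCLUSIONS

Truncation to a hyperbox does not preserve the size of the smallest convexly liftable subdivision. In fixed dimension $d\ge2$, the worst-case growth is from $K$ to $\Theta(K^{d-1})$ cells: a constant factor in the plane, and an unbounded factor from dimension three onward. For linear and jointly convex quadratic costs, no fixed number of auxiliary variables prevents a loss that is exponential in $d$. For linear costs and integer partition data, sufficiently many auxiliary variables do prevent it.

Two points remain open. For scalar functions, linear costs and one auxiliary variable, the worst-case exponent for the number of *constraints* is located here only between $d-1$ and $2(d-1)$. Also, Theorem 5.1 uses a much larger hyperbox than [11] and gives no bound on the resulting coefficients. Whether its dependence on $\log W$ can be removed is not settled.
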